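# Tight Error Bounds for Quantitative System Analysis With Edge-Valued Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision diagrams stay compact by merging numbers that lie within a threshold $\delta$. Brand, Quist, van Dijk and Laarman showed that merging can cause an error of order $\delta2^n$ when multi-terminal diagrams multiply an $n$-qubit unitary with a state. We determine how far edge-valued diagrams improve on this. We study the standard recursive algorithm on exact inputs, with merging applied only to the normalized weights of new nodes, and with rounding errors $\varepsilon\le\delta\le10^{-6}/n^2$. For unitaries whose diagrams have width at most $W$, where $W\ge80$, put $\kappa=\min\{\sqrt W,2^{n/4}\}$. Capped at 1 and up to factors polynomial in $n$, the worst componentwise error is $\delta\kappa$ under maximum normalization and $\delta\kappa+\delta^22^{n/2}$ under $\ell_2$ normalization. The worst normwise error is $\delta2^{n/2}$ under both, already at constant width. The lower bounds are explicit and hold for every merging routine that sends weights below $\delta$ to zero. In contrast, under $\ell_2$ normalization a one- or two-qubit gate causes a normwise error of only $O(n\delta)$.

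## 1 Introduction

Decision diagrams (DDs) represent the exponentially large vectors and matrices of probabilistic and quantum systems by storing repeated blocks once. Rounding hides such repetitions, so DD packages identify numbers that differ by at most a threshold $\delta$. Each identification perturbs the data, and a perturbed node can be reused along exponentially many paths.

Brand et al. [1] quantified this effect for matrix-vector multiplication with multi-terminal binary DDs (MTBDDs). For quantum and probabilistic systems on $n$ variables, they bound the componentwise error by $(n+1)\varepsilon+\delta2^{n+1}$ plus higher-order terms, where $\varepsilon$ is the rounding error. They also show that the second term is tight up to a factor 2 when a suitable leaf already exists. Their guarantee therefore needs $\delta\approx2^{-n}$. They leave open whether the error can be related to the number of nodes, and what happens for other types of DDs.

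The main other type in quantum computing is the edge-valued DD (EVDD, or QMDD) [6, 12]. An EVDD rescales each block before storing it, so a merge causes an error relative to the size of the block. One may hope that this removes the exponential factor. The choice of rescaling, called the normalization, has been studied experimentally [2]. Quist, Coopmans and Laarman [9] note the lack of guarantees and expect error propagation in EVDDs to be hard to analyze.

We prove matching lower and upper bounds in the model of Sec. 3.1, where only normalized node weights are merged and $\varepsilon\le\delta\le10^{-6}/n^2$. In items 1–3, errors are capped at 1 and factors polynomial in $n$ are omitted.

1. Under maximum normalization, the worst componentwise error for unitaries of width at most $W$, $W\ge80$, is $\delta\min\{\sqrt W,2^{n/4}\}$. The number of nodes thus controls the error, through its square root.
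2. Under $\ell_2$ normalization, there is an additional term $\delta^22^{n/2}$, which is attained at constant width. An analysis to first order in $\delta$ would miss it. For general unitaries, both normalizations improve the required threshold from $2^{-n}$ to $2^{-n/4}$, and no further.
3. Under every $\ell_p$ normalization with $2\le p\le\infty$, the worst normwise error is $\delta2^{n/2}$, again at constant width.
4. A gate on $O(1)$ qubits has normwise error $O(n\delta)$ under $\ell_2$ normalization. A step of a Markov chain has $\ell_1$ error $O(n^2\delta)$ under $\ell_1$ normalization.

The main construction is an orthogonal matrix of width at most 32. It makes the algorithm discard the positive terms of many cancelling sums while keeping the negative ones. In a case study, we show that this matrix is a short circuit which is simulated accurately gate by gate, but not when its gates are first multiplied together exactly.

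## 2 Preliminaries

This section fixes the data structure and the algorithm, and reviews the closest earlier work. We write $\|\cdot\|_p$ for vector norms, $\|A\|$ for the spectral norm, $H$ for the Hadamard gate, and $|+\rangle=H|0\rangle$.

### 2.1 EVDDs

The terminal node has height 0 and represents the number 1. An edge $X$ has a weight $\mathrm{wt}(X)\in\mathbb C$ and a node $\mathrm{nd}(X)$, and represents the weight times the vector of that node. A vector node of height $h$ has two edges of height $h-1$ and represents their concatenation. We write $X[0],X[1]$ for the edges leaving $\mathrm{nd}(X)$. Edges of weight zero are written $0$, and other edges skip no level. We identify an edge with the vector it represents.

A matrix node has four edges, one for each quadrant. A matrix EVDD has one node for each nonzero block, up to scalar multiples. Its *width* is the largest number of nodes of the same height. We scale matrix nodes so that their largest entry has modulus 1.

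Under *$\ell_p$ normalization*, the two weights of a vector node are scaled to have $\ell_p$ norm 1. The cases $p=\infty$ (maximum normalization) and $p=2$ are both used in practice [2, 11]. Algorithm 1 gives the usual recursive operations. The convention for the phase of $\lambda$ will not matter.

**Algorithm 1.** Matrix-vector multiplication with EVDDs.

```
def MakeEdge(X0, X1):
    if X0 = 0 and X1 = 0: return 0
    choose λ with |λ| = ‖(wt(X0), wt(X1))‖_p
    u ← node with edges (Merge(wt(Xi)/λ), nd(Xi)) for i = 0, 1
    return (λ, u)

def Plus(X, X'):
    if X = 0: return X'
    if X' = 0: return X
    if nd(X) = nd(X'): return (wt(X) + wt(X'), nd(X))
    Ri ← Plus(wt(X)·X[i], wt(X')·X'[i]) for i = 0, 1
    return MakeEdge(R0, R1)

def Multiply(M, V):
    if M = 0 or V = 0: return 0
    if nd(V) is the terminal: R ← (1, terminal)
    else if cache[nd(M), nd(V)] exists: R ← cache[nd(M), nd(V)]
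    else:
        Rij ← Multiply(M[ij], V[j]) for i, j = 0, 1
        R ← MakeEdge(Plus(R00, R01), Plus(R10, R11))
        cache[nd(M), nd(V)] ← R
    return wt(M)·wt(V)·R
```

### 2.2 Floating-Point Values in EVDDs

The routine Merge replaces a weight by a nearby number from a table that contains 0. Following Zulehner, Hillmich and Wille [11], we keep intermediate values out of this table. We treat root weights as intermediate values too. This favors the algorithm: a package that also merges intermediate values, or matches cache entries approximately, has further sources of error that our upper bounds do not cover.

### 2.3 Numerical Stability of EVDD Operations

It was observed in [11] that rounding a weight to zero can delete an important part of a diagram, and maximum normalization was proposed there as a remedy. Our instances build on this observation. Niemann et al. [7] studied the effect of the threshold empirically. Brand and Laarman [2] found no norm errors with either maximum or $\ell_2$ normalization on benchmarks of up to 30 qubits. Exact representations avoid the problem for Clifford+$T$ circuits [7, 9].

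Bryant [3] bounds rounding errors in weighted model counting with nonnegative weights, where no merging takes place. Deliberate truncation of a given state can be controlled in fidelity for DDs [5, 10], and in norm for tensor trains [8]. Our bound for local gates uses the same principle, that errors in disjoint blocks are orthogonal. Those results do not treat merges inside a multiplication, where the perturbed objects are partial sums that may later cancel. We know of no earlier worst-case bounds for that setting.

## 3 Error Analysis

We state the model and the bounds, then give the instances that attain them and the resulting choices of $\delta$. The proofs are in Appendix A.

### 3.1 Framework

1. Error model:
   - (a) Each sum or product of two weights, and each of the numbers $\lambda$ and $\mathrm{wt}(X_i)/\lambda$, is computed with relative error at most $\varepsilon$. Thus $\varepsilon$ is a small multiple of the unit roundoff. There is no overflow or underflow [4].
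   - (b) Merge changes the real and imaginary parts of its argument $w$ by at most $\delta$ each, and returns 0 if $|w|<\delta$.
   - (c) As in [1], the inputs are exact. The weight pair of each input vector node has $\ell_p$ norm within $4\delta$ of 1. Outputs of the algorithm have this property too.
2. Parameterization:
   - (a) $n$ is the number of qubits. **Throughout, $\varepsilon\le\delta$ and $0<n^2\delta\le10^{-6}$.**
   - (b) $W$ bounds the width of $M$, and $\kappa=\min\{\sqrt W,2^{n/4}\}$.
   - (c) $g$ is the number of *targets* of $M$. A qubit is a target if the row and column index of some nonzero entry differ in that qubit. Control qubits are therefore not counted.

A *run* is any execution of Algorithm 1 that obeys this model. For its output $\hat y$, we write $e_q=\|\hat y-MV\|_q$. We call $e_\infty$ the componentwise error and $e_2$ the normwise error. All our bounds, including the lower bounds, hold for every run.

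### 3.2 Error Bounds

We call an instance *simple* if $M$ is real orthogonal, $V$ is a real unit vector with $O(n)$ nodes, and every nonzero weight stored in a node of $M$ or $V$ has modulus greater than $\delta$. The last condition ensures that no input node contains a weight that Merge is required to discard.

**Theorem 1 (lower bounds).** *There is an absolute constant $c>0$ with the following property. Let $n\ge9$, $W\ge80$ and $2\le p\le\infty$. For each statement below, there is a simple instance on which every run satisfies it.*

- *(a) $e_\infty\ge c\min\{1,\delta\kappa\}$, where $M$ has width at most $W$ and $O(W+n)$ nodes.*
- *(b) $e_2\ge c\min\{1,\delta2^{n/2}\}$, where $M$ has width at most 32.*
- *(c) $e_\infty\ge c\min\{1,\delta^22^{n/p}\}$, where $M$ has width at most 80.*
- *(d) $e_2\ge c\min\{1,\delta2^{n(1/2-1/p)}\}$, where $M$ is a one-qubit gate.*

**Theorem 2 (upper bounds).** *Let $M$ be unitary and $\|V\|_2=1$.*

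*(a) For $p=2$,*
$$e_\infty\le33n^2\delta\kappa+1800n^3\delta^22^{n/2},\qquad e_2\le63n\delta2^{g/2}.$$

*(b) For $2\le p\le\infty$, if $\beta:=75n^2\delta\kappa\le1$, then $e_\infty\le\beta+\beta^22^{n/p}$.*

*(c) For $2\le p\le\infty$,*
$$\min\{1,e_2\}\le\min\bigl\{189n\delta2^{g/2+n(1/2-1/p)},\ 75n^2\delta2^{n/2}\bigr\}.$$

Table 1 combines the two theorems.

**Table 1.** Worst-case errors, capped at 1 and up to factors polynomial in $n$. Each entry is both an upper and a lower bound. The first two rows assume $W\ge80$.

| error and matrix | $\ell_2$ normalization | maximum normalization |
|---|---|---|
| componentwise, width $\le W$ | $\delta\kappa+\delta^22^{n/2}$ | $\delta\kappa$ |
| normwise, width $\le W$ | $\delta2^{n/2}$ | $\delta2^{n/2}$ |
| normwise, one-qubit gate | $\delta$ | $\delta2^{n/2}$ |

Unitaries preserve the $\ell_2$ norm, so the normwise bound extends to whole circuits.

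**Corollary 1 (circuits).** *Under $\ell_2$ normalization, simulating $m$ gates with at most $g$ targets each, one gate at a time, gives a normwise error of at most $\eta=(1+63n\delta2^{g/2})^m-1$. If $\eta<1$, the renormalized output has fidelity (squared overlap) at least $1-\eta^2$ with the exact state.*

For probabilistic systems, the exponential factor of [1] disappears for every transition matrix.

**Proposition 1 (probabilistic case).** *Under $\ell_1$ normalization, if $M$ is column stochastic and $V$ is a probability distribution, then $e_1\le19n^2\delta$.*

### 3.3 Adversarial Instances That Realize the Bounds

Qubits are listed from the root downwards.

**Instance 1: many small losses in one entry.** Take a $k$-qubit register, a flag qubit and a second $k$-qubit register, and put $K=2^k$. Let $P$ be the permutation on the two registers that exchanges $|b,0\rangle$ with $|0,b\rangle$ for every $b$ and fixes all other basis states. The matrix $M$ applies $P$ if the flag is 0, and $H^{\otimes k}\otimes I$ if it is 1. Let
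$$V=|+\rangle^{\otimes k}\otimes(\cos\vartheta|0\rangle+\sin\vartheta|1\rangle)\otimes|0^k\rangle,\qquad\tan\vartheta=\delta\sqrt K/2 .$$
The entry $(0^k,1,0^k)$ of $MV$ equals $\sin\vartheta$ and is a sum of $K$ equal terms. Each term meets a sibling that is $2/\delta$ times larger, and is discarded.

**Instance 2: discarding one sign.** Let $\ell\ge2$ be even and $L=2^\ell$. Split $a,b\in\{0,1\}^\ell$ into consecutive pairs $a_i,b_i\in\mathbb F_2^2$. For $r=0,1,2$, define
$$\chi_r(a,b)=(-1)^{\sum_i a_i^{\mathsf T}T^rb_i},\qquad T=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad F_r=L^{-1/2}\bigl(\chi_r(a,b)\bigr)_{a,b}.$$
Here $T$ is the standard matrix representation of a generator of $\mathbb F_4$. It is invertible, so each $F_r$ is orthogonal. It also satisfies $I+T+T^2=0$ over $\mathbb F_2$, so $\chi_0\chi_1\chi_2=1$. Hence
$$\sigma:=\frac{\chi_1+\chi_2}2\quad\text{is }\pm1\text{ where }\chi_0=1,\text{ and is }0\text{ where }\chi_0=-1.\tag{1}$$

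On three further qubits, take the projectors
$$\Pi_0=|+\rangle\langle+|\otimes|00\rangle\langle00|,\qquad\Pi_1=|+\rangle\langle+|\otimes|11\rangle\langle11|,\qquad\Pi_2=I-\Pi_0-\Pi_1.$$
The two matrices
$$U_+=F_1\otimes\Pi_0+F_0\otimes\Pi_1+F_0\otimes\Pi_2,\qquad U_-=F_2\otimes\Pi_0+F_0\otimes\Pi_1-F_0\otimes\Pi_2$$
are orthogonal. With $B=(U_++U_-)/2$ and $C=(U_+-U_-)/2$, so is
$$M=\begin{pmatrix}B&C\\C&B\end{pmatrix}=(H\otimes I)\begin{pmatrix}U_+&0\\0&U_-\end{pmatrix}(H\otimes I).\tag{2}$$
Put $\tau=\delta/2$, $t=\sqrt\tau$ and $\rho=1/(\sqrt2(1+\tau))$. The input state on $\ell+4$ qubits is
$$V=|0\rangle\otimes|+\rangle^{\otimes\ell}\otimes\varphi,\qquad\varphi=\rho\,(1,t,t,\tau,-1,-t,t,\tau)^{\mathsf T}.$$

The entry $(0,a,011)$ of $MV$ is proportional to $\sum_b\tau\chi_0(a,b)$, which vanishes for $a\ne0$. During the computation, the term $\tau\chi_0(a,b)$ has the sibling $\pm\sigma(a,b)$. By (1), exactly the positive terms are discarded. One level higher the siblings cancel, so the negative terms survive. This leaves about $L$ false entries of size $\Omega(\delta)$.

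**Instance 3: the error displaces the answer.** With $M$ and $V$ from Instance 2, let
$$M'=\begin{pmatrix}H^{\otimes(\ell+4)}&0\\0&M\end{pmatrix},\qquad V'=\begin{pmatrix}\alpha|+\rangle^{\otimes(\ell+4)}\\ \sqrt{1-\alpha^2}\,V\end{pmatrix},\qquad\alpha=\frac{\min\{1,\delta^2L^{1/p}\}}{20}.$$
The false entries in the second half of the output are individually tiny, but their $\ell_p$ norm is $\Omega(\delta L^{1/p})$. Next to them, the true amplitude $\alpha$ in the first half falls below the threshold and is computed as 0.

**Instance 4: a single rotation.** Put $r=2^{k(1/2-1/p)}$ and $\tan\vartheta=2\delta r$, and let
$$M=\begin{pmatrix}\cos\vartheta&\sin\vartheta\\-\sin\vartheta&\cos\vartheta\end{pmatrix}\otimes I,\qquad V=\frac{4|00\rangle|0^k\rangle+|11\rangle|+\rangle^{\otimes k}}{\sqrt{17}}.$$
The $\ell_p$ norm of $|+\rangle^{\otimes k}$ is $r$ times smaller than its $\ell_2$ norm. The algorithm therefore discards a block of $\ell_2$ norm $\Omega(\delta r)$.

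### 3.4 Parameter Suggestions

Fix a sufficiently small constant as the allowed error. For gate-by-gate simulation of $m$ one- and two-qubit gates, $\ell_2$ normalization with $\delta$ of order $1/(mn)$ suffices. With maximum normalization, a normwise guarantee needs $\delta=O(2^{-n/2})$ even for one gate. For general unitaries and either normalization, the largest safe threshold is $2^{-n/4}$ componentwise and $2^{-n/2}$ normwise, up to polynomial factors.

No intermediate $p$ combines the two advantages in Table 1. By Theorem 1(c) and (d), componentwise accuracy at width 80 needs $\delta=O(2^{-n/(2p)})$, and normwise accuracy for one-qubit gates needs $\delta=O(2^{-n(1/2-1/p)})$. For every $p\in[2,\infty]$, one of these forces $\delta=O(2^{-n/6})$.

## 4 Case Study

We evaluate the bounds for $\ell_2$ normalization at $\delta=10^{-15}$, the threshold suggested in [1]. The numbers below follow from the proofs and are not measurements.

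The matrix (2) is a short circuit. Conjugating the first of its last three qubits by $H$ makes the projectors diagonal. Each $F_r$ is a tensor power of a $4\times4$ matrix. Hence $M$ is a product of four Hadamard gates, one diagonal gate and $\ell/2$ controlled gates with two targets each.

For $\ell=110$, this is a circuit of 60 gates on 114 qubits. Applying it to $V$ gate by gate gives $e_2<10^{-9}$ by Corollary 1. Applying the exact product of the gates, a diagram of width at most 32, gives $e_2\ge1$ by (9) below. Combining gates can thus destroy all accuracy, even when the combined diagram is small and free of error.

Instance 3 with $\ell=200$ has 205 qubits and returns 0 for an amplitude of $0.05$. On the other hand, any circuit of $10^6$ two-qubit gates on 1000 qubits is simulated gate by gate with $e_2<1.3\cdot10^{-4}$. For comparison, the MTBDD bound of [1] exceeds 1 for a single multiplication on 50 qubits.

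## 5 Conclusion

**Summary.** In our model, edge values with $\ell_2$ or maximum normalization relax the threshold needed for componentwise accuracy on general unitaries from $2^{-n}$ to $2^{-n/4}$, and this exponent is optimal. A polynomial number of nodes guarantees polynomial componentwise error growth under maximum normalization. It gives no such guarantee under $\ell_2$ normalization, or for the normwise error under either. With a suitable normalization, local gates and Markov chains need only an inverse polynomial threshold.

**Future Work.** We have not optimized the polynomial factors, and we have not bounded the size of the computed diagrams. It also remains open what happens for diagrams that merge nodes up to local operators, such as LIMDDs. The proof of Lemma 4 below does not carry over to them, because it uses that blocks sharing a node are scalar multiples of each other.

## A Proofs

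### A.1 Notation and errors of single operations

Call a vector node *balanced* if its weight pair has $\ell_p$ norm within $4\delta$ of 1.

**Lemma 1.** *Let $1\le p\le\infty$. All vector nodes of a run are balanced, and the following hold.*

- *(a) $\mathrm{MakeEdge}(X_0,X_1)$ has the form $(\xi_0X_0,\xi_1X_1)$ for scalars $\xi_i$. Its $\ell_p$ distance from $(X_0,X_1)$ is at most $5\delta\|(X_0,X_1)\|_p$.*
- *(b) If $\|X_i\|_p\le0.9\,\delta\|X_{1-i}\|_p$, then half $i$ of this result is zero.*
- *(c) At height $h$, the $\ell_p$ distance of $\mathrm{Plus}(X,X')$ from $X+X'$ is at most $7(h+1)\delta(\|X\|_p+\|X'\|_p)$. The result vanishes wherever both arguments vanish.*

*Proof.* Suppose all existing nodes are balanced. By induction on $h$, a node of height $h$ has norm in $[(1-4\delta)^h,(1+4\delta)^h]\subseteq[0.999,1.001]$.

Let $w_i=\mathrm{wt}(X_i)$, not both zero. The new node has weights $w_i/\lambda+d_i$, where $\|d\|_p\le\varepsilon+2\sqrt2\delta\le3.83\delta$. So it is balanced too. The returned weight is $\lambda(1+\theta)$ with $|\theta|\le\delta$. The pair $(w_0,w_1)$ is thus in effect changed by $\theta w+\lambda(1+\theta)d$, which has norm at most $4.84\delta|\lambda|$. Zero weights remain zero. Since $4.84\cdot1.001/0.999<5$, this gives (a). Under the hypothesis of (b), the argument of Merge has modulus at most $0.9\delta(1+\delta)\cdot1.001/0.999<\delta$, which gives (b).

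For (c), let $\pi_h$ be the worst error at height $h$, relative to $\|X\|_p+\|X'\|_p$. In the non-recursive cases this ratio is at most $\delta$. Otherwise, rescaling and the recursive call give
$$\|R_i-(X_i+X_i')\|_p\le\bigl((1+\delta)(1+\pi_{h-1})-1\bigr)(\|X_i\|_p+\|X_i'\|_p),$$
where $X_i,X_i'$ are the halves of $X,X'$. Minkowski's inequality and (a) yield $1+\pi_h\le(1+5\delta)(1+\delta)(1+\pi_{h-1})$. Hence $\pi_h\le e^{6(h+1)\delta}-1\le7(h+1)\delta$. The statement about zeros follows by the same induction. ∎

For $a,b\in\{0,1\}^k$, let $M_{a,b}$ be the block of $M$ with row prefix $a$ and column prefix $b$. Define $V_b$ likewise, and put $y_{a,b}=M_{a,b}V_b$.

Unfold the recursion of Multiply into a tree, replacing each cache hit by the computation that filled the cache. The call at position $(a,b)$ has *depth* $k$ and *height* $h=n-k$. Let $Y_{a,b}$ be its result, multiplied by the exact product of the argument weights of its proper ancestors. If an ancestor has a zero argument, set $Y_{a,b}=0$. Then $Y_{a,b}$ is the computed counterpart of $y_{a,b}$, and at the root it equals $\hat y$. The statements (a)–(c) of Lemma 1 are invariant under a common scaling, so they apply to these vectors.

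For $k<n$, define
$$Z_{a,b}=(Y_{a0,b0}+Y_{a0,b1},\ Y_{a1,b0}+Y_{a1,b1}),\qquad E_{a,b}=Y_{a,b}-Z_{a,b}.$$
For $k=n$, define $E_{a,b}=Y_{a,b}-y_{a,b}$. This error comes from two multiplications, so $|E_{a,b}|\le3\delta|y_{a,b}|$. Put $\gamma=15n\delta$. A call is *addition-free* if both of its calls to Plus have a zero argument.

**Lemma 2.** *At height $h\ge1$, with $s_i=\|Y_{ai,b0}\|_p+\|Y_{ai,b1}\|_p$,*
$$\|E_{a,b}\|_p\le15h\delta\,\|(s_0,s_1)\|_p\le\gamma(s_0+s_1).$$
*For an addition-free call, $\|E_{a,b}\|_p\le8\delta\|Z_{a,b}\|_p$. In all cases, an entry of $Y_{a,b}$ is zero if both of its summands in $Z_{a,b}$ are zero.*

*Proof.* The call applies Plus at height $h-1$, then MakeEdge, then two multiplications. We have $\|Z_{a,b}\|_p\le\|(s_0,s_1)\|_p$. By Lemma 1, the error relative to the latter quantity is at most $(1+7h\delta)(1+5\delta)(1+\delta)^2-1\le15h\delta$. In an addition-free call, the first factor is absent and the two norms agree. Each step preserves zeros. ∎

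**Lemma 3.** *Suppose $M_{a,b}$ is diagonal or $V_b$ has at most one nonzero entry. Then $\|Y_{a,b}-y_{a,b}\|_p\le9(h+1)\delta\|y_{a,b}\|_p$, and $Y_{a,b}$ vanishes wherever $y_{a,b}$ does.*

*Proof.* This call and all calls below it are addition-free. Induction with Lemma 2 gives the statement about zeros and a relative error of at most $(1+8\delta)^{h+1}-1$. ∎

### A.2 Analysis of the adversarial instances

We prove Theorem 1. An instance on fewer than $n$ qubits is padded at the top with qubits in state $|0\rangle$, on which the matrix acts as the identity. By Lemmas 1(a) and 2, padding multiplies the computed vector by a scalar within $0.01$ of 1. Write $s=1/2-1/p$.

**Part (a).** Use Instance 1 with the largest $K=2^k$ such that $5K\le W$, $2k+1\le n$ and $\delta\sqrt K\le1/2$. The value $K=16$ qualifies. Maximality gives $\delta\sqrt K\ge\min\{1,\delta\kappa\}/4$.

Fix $b\in\{0,1\}^k$ and consider the call $(0^k,b)$. Its two off-diagonal children are zero. Its diagonal children have the exact values
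$$K^{-1/2}\cos\vartheta\,|b\rangle\qquad\text{and}\qquad K^{-1}\sin\vartheta\,|0^k\rangle.$$
The second has $\delta/2$ times the norm of the first, and Lemma 3 applies to both. By Lemma 1(b), the second half of $Y_{0^k,b}$ is zero. This holds for every $b$, so by Lemma 2 the entry $(0^k,1,0^k)$ of $\hat y$ is zero. Its exact value is $\sin\vartheta\ge0.48\,\delta\sqrt K\ge\min\{1,\delta\kappa\}/10$.

We now count nodes. At depth $j\le k$, the block $M_{a,b}$ is determined by $P_{a,b}$ and the sign $(-1)^{a\cdot b}$. If $a$ and $b$ are both nonzero, then $P_{a,b}=0$ for $a\ne b$, and $P_{a,a}$ does not depend on $a$. This gives at most $4\cdot2^j+2$ nodes. At height $h\le k$, each block is a multiple of $|z\rangle\langle0|$, $|0\rangle\langle z|$, $I$ or $I-|0\rangle\langle0|$, which gives at most $2\cdot2^h+2$ nodes. So the width is at most $5K\le W$, and there are $O(K+n)$ nodes.

The nonzero node weights of $M$ have modulus 1 or $K^{-1/2}\ge2\delta$. The smallest one in $V$ is at least $\sin\vartheta>\delta$. So the instance is simple.

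**Part (d).** Use Instance 4 with the largest $k\le n-2$ such that $r=2^{ks}$ satisfies $\delta r\le1/8$. Then $\delta r\ge\min\{1,\delta2^{ns}\}/12$. The smallest nonzero node weight is $2\delta r$ in $M$ and at least $1/(\sqrt{17}\,r)$ in $V$. Both exceed $\delta$.

Lemma 3 applies to $Y_{0,0}$ and $Y_{0,1}$. They are supported on the first and the second half, respectively, and $\|y_{0,1}\|_p/\|y_{0,0}\|_p=\tan\vartheta/(4r)=\delta/2$. Their nodes differ, so Plus recurses, and each recursive call has a zero argument. Its final MakeEdge then discards the second half, by Lemma 1(b). Hence the block of $\hat y$ with prefix $01$ is zero, and
$$e_2\ge\sin\vartheta/\sqrt{17}\ge0.47\,\delta r\ge\min\{1,\delta2^{ns}\}/30.$$

Parts (b) and (c) rest on the next claim.

**Claim.** *In Instance 2, let $\hat z$ be the computed counterpart of $z=B(|+\rangle^{\otimes\ell}\otimes\varphi)$. Then $\|z\|_2\le\delta/2$, whereas*
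$$\|\hat z\|_q\ge\delta L^{1/q}/8\qquad\text{for all }1\le q\le\infty.\tag{3}$$

*Proof.* Since $\Pi_0\varphi=0$, we have $\|z\|_2=\|\Pi_1\varphi\|_2=\sqrt2\rho\tau\le\delta/2$.

Index positions relative to the call for $B$, and put $\mu=\rho/(2L)$. Fix $a,b\in\{0,1\}^\ell$. Then $B_{a,b}=L^{-1/2}(\sigma\Pi_0+\chi_0\Pi_1)$, with $\sigma$ and $\chi_0$ evaluated at $(a,b)$. The four quadrants of this block are diagonal, and
$$y_{ai,bj}=\mu\bigl((-1)^j\sigma,\ 0,\ 0,\ \tau\chi_0\bigr)\qquad(i,j\in\{0,1\}).$$
By Lemma 3, each $Y_{ai,bj}$ has relative error at most $27\delta$. We distinguish the two cases of (1).

*Case $\chi_0=1$.* The two halves of $y_{ai,bj}$ have norms $\mu$ and $\mu\delta/2$. Each is computed with relative error at most $18\delta$, so Lemma 1(b) discards the second. Thus only the first entry of $Y_{ai,bj}$ is nonzero, and it lies within $28\delta\mu$ of $(-1)^j\sigma\mu$. Summing over $j$ gives $\|Z_{a,b}\|_p\le112\delta\mu$. Lemma 2 at height 3 gives $\|E_{a,b}\|_p\le45\delta\cdot4.04\mu$. Therefore
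$$\|Y_{a,b}\|_p\le300\delta\mu,\qquad Y_{a,b}(011)=0.\tag{4}$$

*Case $\chi_0=-1$.* Now $\sigma=0$. The vector $y_{a,b}$ equals $-2\tau\mu=-\delta\mu$ at $011$ and $111$, and is zero elsewhere. Its error is at most $(4\cdot27+45\cdot4.04)\delta\tau\mu\le300\delta\tau\mu$. Therefore
$$\|Y_{a,b}\|_p\le300\delta\mu,\qquad\operatorname{Re}Y_{a,b}(011)\le-0.99\,\delta\mu.\tag{5}$$

Let $z^*=(\sum_bY_{a,b})_a$ be the result that exact arithmetic would give on the remaining $\ell$ levels. Exactly $L(L-1)/2\ge3L^2/8$ pairs have $\chi_0=-1$. By (4) and (5),
$$\Bigl|\sum_az^*(a,011)\Bigr|\ge0.371\,\delta\mu L^2.\tag{6}$$

It remains to show that later errors cannot undo this. Consider the calls $j$ levels above depth $\ell$. Let $N_j$ be the largest $\ell_p$ norm of their results. Let $\Delta_j$ be the largest $\ell_p$ distance between such a result and its value under exact arithmetic on these $j$ levels. Then $N_0\le300\delta\mu$ and $\Delta_0=0$. Lemma 2 gives
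$$N_{j+1}\le2^{1+1/p}(1+\gamma)N_j,\qquad\Delta_{j+1}\le2^{1+1/p}(\Delta_j+\gamma N_j).$$
Since $(1+\gamma)^\ell-1\le16n^2\delta\le1.6\cdot10^{-5}$, we obtain
$$\|\hat z-z^*\|_p\le\bigl((1+\gamma)^\ell-1\bigr)L^{1+1/p}N_0\le0.005\,\delta\mu L^{1+1/p}.\tag{7}$$
Apply Hölder's inequality to (7) on the $L$ entries $(a,011)$, and combine it with (6). As $\mu L\ge0.353$,
$$\Bigl|\sum_a\hat z(a,011)\Bigr|\ge0.366\,\delta\mu L^2\ge\delta L/8.\tag{8}$$
A second application of Hölder's inequality gives (3). ∎

Instance 2 has width at most 32. Within the $\ell$-qubit register, a block is determined by the choice of $B$ or $C$, the values of $\chi_1,\chi_2$ on the completed pairs, and at most two pending bits. This leaves at most $2\cdot4\cdot4$ possibilities. There are at most 8 blocks at height 3, and hence at most 32 at height 2. All entries of $\sqrt L\,M$ lie in $\{0,\pm\frac12,\pm1\}$, and the blocks at height 1 are diagonal, so there are at most 25 of those.

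The nonzero node weights have modulus at least $1/2$ in $M$ and at least $t/2>\delta$ in $V$. So the instance is simple.

**Part (b).** Take the largest even $\ell\le n-4$, so that $2^n\le32L$. If $L^{1/p}<400$, then $2^{ns}\ge2^{n/2}/2400$, and the instance of part (d), which has width 1, proves the bound.

Otherwise, use Instance 2. Its root call is addition-free, and the first half of its vector $Z$ is $\hat z$. If $\|Z\|_p\ge3$, then $\|\hat y\|_2\ge\|\hat y\|_p\ge2.9$, and so $e_2\ge1$. If $\|Z\|_p<3$, the first half of the result is $\xi\hat z$ with $|\xi-1|\,\|\hat z\|_p\le24\delta$. By (3), $|\xi-1|\le192L^{-1/p}<1/2$. Allowing for padding, the Claim gives $e_2\ge0.99\,\delta\sqrt L/16-\delta/2$. Since $\sqrt L\ge400$, in both cases
$$e_2\ge\min\{1,\delta\sqrt L/20\}.\tag{9}$$

**Part (c).** Take the largest even $\ell\le n-5$, so that $2^{n/p}\le8L^{1/p}$. If $\delta L^{1/p}\le80$, then $\delta^22^{n/p}\le640\delta$, and part (a) with $W=80$ proves the bound.

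Otherwise, use Instance 3, which has width at most 33. The weights in the top node are $1/4$ and 1 for $M'$, and at least $\alpha/4>\delta$ for $V'$. So the instance is simple.

We first bound $Y_{0,0}$, the result of the Hadamard branch. Both of its inputs have one node per height. In each of its calls, the four children therefore use the same edge $R$, because of the cache. Their results are $(-1)^{ij}(1+\theta_{ij})x$ for a common vector $x$, with $|\theta_{ij}|\le3\delta$. Plus then only adds weights, and returns multiples of $x$ with factors of modulus at most $(1+\delta)(2+6\delta)$ and $(1+\delta)6\delta$. So the norm of the call's result is at most $2(1+20\delta)$ times the largest norm of a child. The results at height 0 have modulus at most $(1+3\delta)\alpha2^{-(\ell+4)}$. Hence $\|Y_{0,0}\|_p\le1.01\alpha$.

For the other branch, (3) and Lemma 2 give
$$\|Y_{1,1}\|_p\ge(1-8\delta)\sqrt{1-\alpha^2}\,\delta L^{1/p}/8\ge\delta L^{1/p}/9.$$
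By the choice of $\alpha$, we have $\|Y_{0,0}\|_p\le0.9\,\delta\|Y_{1,1}\|_p$. The off-diagonal children of the root are zero, so Lemma 1(b) discards the first half of the output. Its exact first entry is $\alpha$. Thus $e_\infty\ge\alpha\ge\min\{1,\delta^22^{n/p}\}/160$, which completes the proof of Theorem 1. ∎

### A.3 Analysis of the multiplication algorithm

We prove Theorem 2. Let $p\ge2$ and again write $s=1/2-1/p$.

**Normwise error.** Put $D_k=\bigl(\sum_{a,b}\|Y_{a,b}-y_{a,b}\|_2^2\bigr)^{1/2}$, where the sum is over depth $k$. By unitarity, $\sum_{a,b}\|y_{a,b}\|_2^2=\sum_b\|V_b\|_2^2=1$ at every depth. Hence $D_n\le3\delta$ and $\bigl(\sum_{a,b}\|Y_{a,b}\|_2^2\bigr)^{1/2}\le1+D_k$.

A vector $x$ of height $h$ satisfies $\|x\|_p\le\|x\|_2\le2^{hs}\|x\|_p$. If the qubit branched on at depth $k$ is not a target, all off-diagonal children are zero, and the calls at that depth are addition-free. Lemma 2 and the Cauchy–Schwarz inequality therefore give
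$$D_k\le m_k\bigl(D_{k+1}+\eta_k(1+D_{k+1})\bigr),\qquad(m_k,\eta_k)=\begin{cases}(\sqrt2,\ \gamma2^{(n-k)s})&\text{for a target,}\\(1,\ 8\delta2^{(n-k)s})&\text{otherwise.}\end{cases}$$
Unrolling the recurrence,
$$D_k\le Q_k\exp\Bigl(\sum_{l\ge k}\eta_l\Bigr),\qquad Q_k=3\delta\,m_k\cdots m_{n-1}+\sum_{l=k}^{n-1}\eta_l\,m_k\cdots m_l.$$
Since $\sum_{j=1}^g2^{j/2}\le3.42\cdot2^{g/2}$, we have
$$Q_0\le(3\delta+8n\delta+3.42\gamma)2^{g/2+ns}\le62.3\,n\delta2^{g/2+ns}.$$
Using only $m_l\le\sqrt2$ and $s\le1/2$, we also have $Q_0\le(3\delta+\sqrt2n\gamma)2^{n/2}\le25n^2\delta2^{n/2}$. Moreover $\sum_l\eta_l\le Q_0$, so $\min\{1,D_0\}\le3Q_0$. As $D_0=e_2$, this proves part (c).

For $p=2$, we have $\sum_l\eta_l\le n\gamma\le1.5\cdot10^{-5}$. This gives $e_2\le63n\delta2^{g/2}$, and also
$$D_k\le1.001(3\delta+3.42\gamma)2^{(n-k)/2}\le4\gamma2^{(n-k)/2}.\tag{10}$$

**Componentwise error.** The width enters through the following lemma.

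**Lemma 4.** *Let $A$ be a block of $M$ of height $h$, and let $a\in\{0,1\}^k$ with $k\le h$. For every vector $x$ of height $h$,*
$$\sum_{b\in\{0,1\}^k}\|A_{a,b}\|\,\|x_b\|_2\le\kappa\|A\|\,\|x\|_2.$$

*Proof.* By the Cauchy–Schwarz inequality, it suffices to show $\sum_b\|A_{a,b}\|^2\le\kappa^2\|A\|^2$. The nonzero blocks that share a node $A'$ have the form $c_bA'$. Placed side by side, they form a submatrix of $A$ whose squared spectral norm is $\sum_b|c_b|^2\|A'\|^2$. Each node thus contributes at most $\|A\|^2$, and the sum is at most $W\|A\|^2$.

The sum has $2^k$ terms, so it is also at most $2^k\|A\|^2$. Finally, it is at most the squared Frobenius norm of $2^{h-k}$ rows of $A$, and hence at most $2^{h-k}\|A\|^2$. Now use $\min\{2^k,2^{h-k}\}\le2^{n/2}$. ∎

The exact vectors satisfy the recursion that defines $Z_{a,b}$. For a call of height $h$, it follows that
$$Y_{a,b}-y_{a,b}=\sum_{l=0}^h\Bigl(\sum_{b'\in\{0,1\}^l}E_{aa',bb'}\Bigr)_{a'\in\{0,1\}^l},\tag{11}$$
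where the parentheses denote concatenation over $a'$. Take one entry of (11) at the root. The term $l=n$ is at most $3\delta$, because $V$ and the rows of $M$ are unit vectors. Applying Lemma 2 to the other terms gives
$$e_\infty\le3\delta+2n\gamma S,\qquad S=\max_{k}\max_{a\in\{0,1\}^k}\sum_{b\in\{0,1\}^k}\|Y_{a,b}\|_p.\tag{12}$$

For $p=2$, Lemma 4, the Cauchy–Schwarz inequality and (10) give $S\le\kappa+\max_k2^{k/2}D_k\le\kappa+4\gamma2^{n/2}$. Substituting this in (12) completes part (a).

For part (b), note that $\beta=5n\gamma\kappa\le1$. We show by induction on the height $h$ that
$$\|Y_{a,b}-y_{a,b}\|_p\le\beta2^{h/p}\nu_{a,b},\qquad\nu_{a,b}:=\|M_{a,b}\|\,\|V_b\|_2.\tag{13}$$
By the induction hypothesis, each call of height $h'<h$ satisfies $\|Y\|_p\le2\cdot2^{h'/p}\nu$. Consider a term $l<h$ of (11). By Lemma 2, and Lemma 4 applied to $M_{a,b}$, each of its $2^l$ blocks has norm at most
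$$\gamma\sum_{i\in\{0,1\}}\sum_{b''\in\{0,1\}^{l+1}}\|Y_{aa'i,bb''}\|_p\le4\gamma\kappa2^{(h-l)/p}\nu_{a,b}.$$
The whole term thus has norm at most $4\gamma\kappa2^{h/p}\nu_{a,b}$. The term $l=h$ has $2^h$ entries, each at most $3\delta\nu_{a,b}$. Since $4n\gamma\kappa+3\delta\le\beta$, this proves (13), including the case $h=0$.

Lemma 4 and (13) now give $S\le\kappa(1+\beta2^{n/p})$. By (12), $e_\infty\le\beta+\beta^22^{n/p}$, which completes the proof of Theorem 2. ∎

**Proof of Corollary 1.** By Lemma 1, each output is a valid input for the next gate. The proof of Theorem 2(a) is homogeneous in $V$. So the error $d_j$ after $j$ gates satisfies $d_j\le d_{j-1}+63n\delta2^{g/2}(1+d_{j-1})$ with $d_0=0$, and hence $d_m\le\eta$. The distance from the exact state to the line spanned by the output is then at most $\eta$. The square of this distance is one minus the fidelity. ∎

**Proof of Proposition 1.** Put $D_k=\sum_{a,b}\|Y_{a,b}-y_{a,b}\|_1$, where the sum is over depth $k$. Since $M$ is column stochastic and $V$ is a distribution, $\sum_{a,b}\|y_{a,b}\|_1=1$ at every depth. Thus $D_n\le3\delta$, and Lemma 2 gives $D_k\le D_{k+1}+\gamma(1+D_{k+1})$. Therefore $e_1=D_0\le(1+\gamma)^n(1+3\delta)-1\le19n^2\delta$. ∎
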